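\documentclass[letterpaper, 10 pt, conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\im}{im}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\hone}{\hat{\mathbf 1}}

\title{\LARGE \bf Consistency of Kron and Lyapunov-Schmidt reductions\\ by current injection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Near a point where its Laplacian has corank two and an invertible central block, a signed nonlinear network has two Lyapunov-Schmidt reductions, one computed from the full equations and one from the Kron-reduced equations. Franci, Besselink, and van der Schaft stated that the two differ by a constant factor and are therefore strongly equivalent. We give a short, self-contained proof of the strong equivalence, valid for any choice of complements in the full model. It rests on one observation: the reduction of the Kron-reduced equations is a terminal current, and injecting this current produces an exact solution of the full network. We also prove the constant-factor identity for complements adapted to the terminals. For the orthogonal complements of the original statement that identity is false in general, as a three-node network shows.
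\end{abstract}

\section{Introduction}

A resistive network can be described by equations at all of its nodes or, once the internal nodes are eliminated, by equations at its terminals alone. This elimination, the Kron reduction, is classical for linear resistors~\cite{DB} and was extended to nonlinear ones in~\cite{SBH}. Negative differential conductances can make the network equations singular. Each description then has its own scalar Lyapunov-Schmidt reduction, $f$ for the full equations and $\hat f$ for the Kron-reduced ones. The main result of Franci, Besselink, and van der Schaft~\cite[Theorem~2]{FBS} compares them when the Laplacian has corank two and its central block is invertible. It asserts that
\begin{equation}\label{eq:identity}
    \hat f(x,u_B,\alpha)=a_B^{-1}f(x,u_B,\alpha)
\end{equation}
for a constant $a_B$, so that $f$ and $\hat f$ are strongly equivalent bifurcation problems.

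This note gives a short proof of this consistency result under the same hypotheses, with one necessary correction. A Lyapunov-Schmidt reduction depends on a choice of complements, and for the orthogonal complements prescribed in~\cite{FBS} the identity~\eqref{eq:identity} is false in general. We prove strong equivalence for every choice of complements in the full model, the orthogonal one included, and we prove~\eqref{eq:identity} as written for complements adapted to the terminals.

The equivalence of different reductions of one equation is a classical subject, treated by Golubitsky and Schaeffer~\cite{GS} and by Jepson and Spence~\cite{JS}. The closest recent argument is due to Oliveira~\cite[Proposition~4.2]{O}, who eliminates regular variables from periodic orbit equations. It straightens the eliminated equations by a change of coordinates, recombines the equations, and then invokes the invariance theorem of~\cite{JS}. A direct comparison of two reductions in~\cite[Theorem~4.3]{O} uses an averaged Jacobian and an auxiliary implicit equation. Our contribution is to show that none of these steps is needed for networks. Terminal currents enter the equations additively, so the residual $\hat f$ can be absorbed into the input, and a one-variable integration finishes the proof. Two ingredients are borrowed. Writing the reduction as a bordered system is standard in numerical bifurcation theory~\cite{GR,G}, and the integration is the one in Hadamard's lemma, used in a related way in~\cite[Theorem~3.1]{O}. Beyond elementary calculus and linear algebra, we rely only on the implicit function theorem.

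Section~II recalls the network model and its Kron reduction. Section~III constructs the two Lyapunov-Schmidt reductions and proves their consistency. The remaining material concerns the correction and is not needed for that proof: Section~IV determines when~\eqref{eq:identity} holds for orthogonal complements at a singularity of finite order, and Section~V gives a counterexample. Section~VI concludes.

\section{Preliminaries on singular networks}

\subsection{Signed nonlinear networks and their singularities}

We follow the notation of~\cite{FBS}. A network with incidence matrix $D\in\R^{n\times m}$, edge potentials $G_j$, and parameter vector $\alpha$ has potential $K(z,\alpha)=\sum_jG_j((D^\top z)_j,\alpha)$. The node potentials $z=(z_B,z_C)$ are split into boundary (terminal) and central components. Let $\one\in\R^n$ and $\hone\in\R^{n_B}$ be the all-ones vectors, let $u_B\in\hone^\perp$ be the vector of terminal currents, and write $p=(u_B,\alpha)$. The network equations are
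\begin{equation}\label{eq:F}
    0=F(z,p)=\frac{\partial K}{\partial z}(z,\alpha)-\begin{pmatrix}u_B\\0\end{pmatrix}.
\end{equation}
As required for the implicit function theorem, $F$ is taken to be of class $C^r$, $1\le r\le\infty$. Because $D^\top\one=0$, it takes values in $\one^\perp$ and is unchanged by shifts $z\mapsto z+t\one$.

We measure $(z,p)$ from a given solution, so that $F(0,0)=0$, and all statements are local near the origin. The Laplacian $L=\frac{\partial F}{\partial z}(0,0)$ is symmetric. The hypotheses of~\cite[Theorem~2]{FBS}, assumed throughout, are:
\begin{itemize}
    \item[(H1)] $\ker L=\R\{\one,v\}$ for a unit vector $v=(v_B,v_C)\in\one^\perp$;
    \item[(H2)] the central block $L_{CC}$ is invertible.
\end{itemize}

\subsection{Kron reduction and its critical eigenvector}

By (H2), the central equations $F_C=0$ have a locally unique $C^r$ solution $z_C=\bar z_C(z_B,\alpha)$. The Kron-reduced map $\widehat F$ is defined by
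\begin{equation}\label{eq:kron}
    F\bigl((z_B,\bar z_C(z_B,\alpha)),p\bigr)=\begin{pmatrix}\widehat F(z_B,p)\\0\end{pmatrix}.
\end{equation}
It takes values in $\hone^\perp$, and its Jacobian at the origin is the symmetric matrix $\widehat L=L_{BB}-L_{BC}L_{CC}^{-1}L_{CB}$.

The equation $Lw=0$ says that $w_C=-L_{CC}^{-1}L_{CB}w_B$ and $\widehat Lw_B=0$. Hence $w\mapsto w_B$ maps $\ker L$ bijectively onto $\ker\widehat L$, and $\hone,v_B$ is a basis of $\ker\widehat L$. Let $\hat v$ be the normalized component of $v_B$ orthogonal to $\hone$. Then $\ker\widehat L=\R\{\hone,\hat v\}$, and we set\footnote{The opposite sign of $\hat v$ is also allowed in~\cite{FBS}. In Theorem~\ref{thm:main}, the signs of $a_B$ and $c^\top v$ matter only for the positivity required in strong equivalence. The formulas hold for either sign.}
\begin{equation}\label{eq:aB}
    e=\begin{pmatrix}\hat v\\0\end{pmatrix}\in\one^\perp,\qquad a_B=e^\top v=\hat v^\top v_B>0\,.
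\end{equation}

\section{Lyapunov-Schmidt reductions and their consistency}

\subsection{Reduction of the full network equations}

Fix $b,c\in\one^\perp$ with $v^\top b=1$ and $c^\top v>0$. Inside $\one^\perp$, the line $\R\{b\}$ is a complement of $\im L$ and the hyperplane $c^\perp$ is a complement of $\R\{v\}$. All complements arise in this way.

\begin{lemma}\label{lem:LS}
There are $C^r$ functions $Z(x,p)\in\one^\perp$ and $f(x,p)\in\R$, vanishing at the origin, such that
\begin{equation}\label{eq:full}
    F(Z,p)=f\,b\,,\qquad c^\top Z=x\,.
\end{equation}
Moreover, for all small $z\in\R^n$, $\varphi\in\R$, and $p$,
\begin{equation}\label{eq:unique}
    F(z,p)=\varphi\,b\quad\Longrightarrow\quad f(c^\top z,p)=\varphi\,.
\end{equation}
\end{lemma}
\begin{proof}
The linearization of~\eqref{eq:full} in the unknowns $(Z,f)$ is the map $(w,\varphi)\mapsto(Lw-\varphi b,c^\top w)$ of $\one^\perp\times\R$ into itself. If $(w,\varphi)$ is in its kernel, multiplication of the first component by $v^\top$ gives $\varphi=0$. Then $w\in\R\{v\}$, and $c^\top w=0$ gives $w=0$. By the implicit function theorem, \eqref{eq:full} has a locally unique solution, of class $C^r$. Uniqueness gives~\eqref{eq:unique}, because shifting $z$ into $\one^\perp$ changes neither $F(z,p)$ nor $c^\top z$.
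\end{proof}

With the projection $E=I-bv^\top$ onto $\im L$, the first equation in~\eqref{eq:full} reads $EF(Z,p)=0$ and $f=v^\top F(Z,p)$. Thus $f$ is the usual Lyapunov-Schmidt reduction~\cite[Section~I.3]{GS}. We single out two choices:
\begin{itemize}
    \item the {\it orthogonal reduction}, $b=c=v$, which is the one set up in~\cite[Section~V-C]{FBS};
    \item the {\it terminal reduction}, $b=e/a_B$ and $c=e$.
\end{itemize}

\subsection{Reduction of the Kron-reduced network equations}

The existence proof in Lemma~\ref{lem:LS} applies equally to $\widehat F$ on $\hone^\perp$, with $\hat v$ in place of $v$, $b$, and $c$. It gives $C^r$ functions $\widehat Z(x,p)\in\hone^\perp$ and $\hat f(x,p)$, vanishing at the origin, with
\begin{equation}\label{eq:reduced}
    \widehat F(\widehat Z,p)=\hat f\,\hat v\,,\qquad \hat v^\top\widehat Z=x\,.
\end{equation}
This $\hat f$ is the function defined in~\cite[Section~V-D]{FBS}.

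\subsection{Consistency of the two reductions}

\begin{theorem}\label{thm:main}
Let $F$ be of class $C^r$, $1\le r\le\infty$, and assume (H1) and (H2).\\[0.1cm]
\indent 1) The terminal reduction satisfies $\hat f(x,p)=a_B^{-1}f(x,p)$ near the origin.\\[0.1cm]
\indent 2) For every choice of $b$ and $c$ as above, including the orthogonal one, there are a $C^r$ function $X$ and a $C^{r-1}$ function $S$ such that, near the origin,
\begin{equation}\label{eq:equiv}
    f\bigl(X(x,p),p\bigr)=S(x,p)\,\hat f(x,p)\,,
\end{equation}
with $X(0,0)=0$, $X_x(0,0)=c^\top v/a_B>0$, and $S(0,0)=a_B>0$.
\end{theorem}
\begin{proof}
Let $\zeta(x,p)=(\widehat Z,\bar z_C(\widehat Z,\alpha))$. By~\eqref{eq:kron} and~\eqref{eq:reduced},
\begin{equation}\label{eq:lift}
    F(\zeta,p)=\hat f\,e\,,\qquad e^\top\zeta=x\,.
\end{equation}
Point 1) is~\eqref{eq:unique} with $z=\zeta$ and $\varphi=a_B\hat f$.

For point 2), inject the additional terminal current $\hat f\hat v$. By~\eqref{eq:F} and~\eqref{eq:lift}, $F(\zeta,u_B+\hat f\hat v,\alpha)=0$. With $X=c^\top\zeta$, \eqref{eq:unique} therefore gives
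\[
    f(X,u_B+\hat f\hat v,\alpha)=0\,.
\]
Integrating along the segment from $u_B+\hat f\hat v$ to $u_B$ yields~\eqref{eq:equiv}, with
\begin{equation}\label{eq:S}
    S=-\int_0^1 f_{u_B}(X,u_B+s\hat f\hat v,\alpha)\,\hat v\;ds\,.
\end{equation}
It remains to evaluate at the origin, where $X=\hat f=0$. Differentiating $f=v^\top F(Z,p)$ and using $v^\top L=0$ gives $f_{u_B}\hat v=-v^\top e$, so $S=a_B$. Differentiating~\eqref{eq:lift} gives $L\zeta_x=\hat f_xe$ and $e^\top\zeta_x=1$. Multiplication of the first equation by $v^\top$ shows that $\hat f_x=0$. Hence $\zeta_x\in\ker L$, and the second equation forces $\zeta_x\in v/a_B+\R\{\one\}$. Thus $X_x=c^\top v/a_B$.
\end{proof}

For $r=\infty$, a relation~\eqref{eq:equiv} with $X(0,0)=0$, $X_x>0$, and $S>0$ is the definition of {\it strong equivalence} in~\cite{GS}. Since $p$ is the same on both sides, the relation can be restricted to any smooth path $p=p(\lambda)$ through the origin, including paths along which the terminal currents are held fixed. The bifurcations of the terminal behavior can therefore be read from the full network equations without computing $\bar z_C$, which is the conclusion drawn in~\cite{FBS}.

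\section{The constant-factor identity for orthogonal complements}

At a singularity of finite order, the orthogonal reduction satisfies~\eqref{eq:identity} exactly when the critical eigenvector vanishes at all central nodes.

\begin{corollary}\label{cor:orth}
Under the assumptions of Theorem~\ref{thm:main}, let $f$ be the orthogonal reduction. If $v_C=0$, then~\eqref{eq:identity} holds. If $v_C\neq0$ and $\hat f(x,0)=\kappa x^\ell+o(x^\ell)$ for some $\kappa\neq0$ and some integer $\ell\ge1$, then~\eqref{eq:identity} fails.
\end{corollary}
\begin{proof}
If $v_C=0$, then $v_B$ is a unit vector in $\hone^\perp$. Hence $v=e$ and $a_B=1$, and the orthogonal reduction is the terminal one. If $v_C\neq0$, then $v$ and $e$ are distinct unit vectors, so $0<a_B<1$. The inverse of $X(\cdot,0)$ is $x\mapsto a_Bx+o(x)$, and~\eqref{eq:equiv} gives
\[
    f(x,0)=a_B^{\ell+1}\kappa x^\ell+o(x^\ell)\,.
\]
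The identity~\eqref{eq:identity} would require the coefficient $a_B\kappa$.
\end{proof}

\begin{remark}[Central equations away from network solutions]
For the orthogonal reduction, \eqref{eq:full} gives $F_C(Z,p)=f\,v_C$. When $v_C\neq0$, the point $Z$ thus satisfies the central equations only where $f=0$. The consistency condition~\cite[Equation~(27)]{FBS} is derived on such solutions, but is then used for all $(x,p)$. This step is valid for the terminal reduction, where $b_C=0$.
\end{remark}

\section{Example}

We show that rescaling $x$ does not repair~\eqref{eq:identity} for the orthogonal reduction. Take terminals $1,2$ and a central node $3$. Join node $3$ to nodes $1$ and $2$ by linear conductances $3$ and $6$, respectively. Join the terminals by a negative edge carrying the current $-2y-y^3$, where $y=z_1-z_2$. For $u_B=\mu(1,-1)$,
\[
    F=qq^\top z-(y^3+\mu)\begin{pmatrix}1\\-1\\0\end{pmatrix},\qquad q=\begin{pmatrix}1\\2\\-3\end{pmatrix}.
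\]
Here $L=qq^\top$ and $L_{CC}=9$, so (H1) and (H2) hold, with
\[
    v=\frac{(5,-4,-1)}{\sqrt{42}}\,,\quad \hat v=\frac{(1,-1)}{\sqrt2}\,,\quad a_B=\frac{9}{\sqrt{84}}\,.
\]
The central equation is $q^\top z=0$, and $y=\sqrt2\,x$ in~\eqref{eq:reduced}. Hence
\[
    \hat f(x,\mu)=-4x^3-\sqrt2\,\mu\,,
\]
and~\eqref{eq:identity} fails for the orthogonal reduction by Corollary~\ref{cor:orth}.

Now evaluate the orthogonal reduction at $x=0$. There $Z$ is orthogonal to $\one$ and $v$, so $Z=-yq$. The equation $q^\top F=0$ becomes $196y=y^3+\mu$, whence $y=\mu/196+O(\mu^3)$ and
\begin{align*}
    f(0,\mu)&=-\sqrt2\,a_B(\mu+y^3)\\
    &=-\sqrt2\,a_B\Bigl(\mu+\frac{\mu^3}{196^3}+O(\mu^5)\Bigr).
\end{align*}
Since $\hat f(0,\mu)$ is linear in $\mu$, no constants $\gamma_1,\gamma_2$ satisfy $f(x,\mu)=\gamma_1\hat f(\gamma_2x,\mu)$ near the origin.

\section{Conclusions and perspectives}

Under (H1) and (H2), the function $\hat f$ is the additional current that must be injected along $\hat v$ to hold the terminal coordinate $\hat v^\top z_B$ at the value $x$. This fact gives the local strong equivalence of the full and Kron-reduced bifurcation problems, with the explicit change of coordinate $X=c^\top\zeta$ and the explicit factor~\eqref{eq:S}. When Taylor coefficients of $\hat f$ are needed, and not only the bifurcation type, the terminal reduction provides them exactly from the full equations. The argument depends on the additive terminal input, and it would be natural to try it on networks with dynamic edges, where the injected current would be a signal.

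\end{document}
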